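# Convergence Thresholds of Backup Algorithms in Random General-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning and its multiagent relatives are built from backups. Bowling (2000) showed that in general-sum games a backup can magnify errors, and asked which games are nevertheless easy. We answer this question for large games with dense Gaussian transitions. The answer covers every algorithm that sees the transitions only through expected backups, whatever its memory or computing power. There is a sharp accuracy threshold. Above it, a constant number of backups yields an approximate stationary Nash equilibrium. Below it, every algorithm needs a number of backups proportional to the number of states, which is the cost of recovering the whole model. For uniformly drawn payoffs the threshold is positive at every discount factor. When the players' responses are smoothed, either plain Nash value iteration attains every fixed accuracy, or no algorithm does with sublinearly many backups. The deciding quantity is the factor by which the backup magnifies errors in mean square.

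## 1. Introduction

Most reinforcement learning algorithms repeat one operation: they take estimated values of the states and back them up through the transitions. In Markov decision processes and zero-sum stochastic games this gives a contraction (Shapley, 1953; Littman, 1994), so a few sweeps suffice however many states there are. Hu and Wellman (1998) carried the idea over to general-sum games. Bowling (2000) then showed that their backup can nearly double an error in the max norm. He raised the possibility that another norm restores contraction, asked what distinguishes the easy games, and considered learning a model instead.

Later work treats particular algorithms or worst-case games. Convergence holds when the stage games are all cooperative or all adversarial in a suitable sense (Littman, 2001; Hu & Wellman, 2003). Zinkevich, Greenwald and Littman (2005) showed that Q values need not determine an equilibrium policy, but this does not restrict algorithms that store other information. Stationary equilibria are PPAD-hard to compute (Daskalakis, Golowich & Zhang, 2023; Jin, Muthukumar & Sidford, 2023), but this concerns specially built games. None of these results says where the boundary between easy and hard games typically lies, or whether a better algorithm could move it.

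In this paper we locate that boundary exactly for a family of random games. We identify the outcomes that an arbitrary algorithm can produce with sublinearly many backups, and show that a constant number of backups does essentially as well. This gives a sharp threshold for Nash equilibrium, with an unconditional lower bound. It also shows that, for smoothed responses, magnification of errors is the only obstacle to convergence, provided it is measured in mean square.

Section 2 describes the games and the learners. Section 3 states the two theorems, and Section 4 proves them. Section 5 discusses their scope, an example, and the origins of the methods.

## 2. Random Game Framework

A *stochastic game* has $n$ players, $S$ states, rewards $R_i(s,a)$, transition probabilities $T(s,a,s')$, and a discount factor $\gamma\in(0,1)$. A *policy* $\pi$ assigns a profile of mixed strategies to each state, and $V^\pi(s)\in\mathbb R^n$ lists the players' expected discounted rewards. We treat a profile as a distribution on joint actions and extend payoffs to profiles by taking expectations.

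For a function $x$ on the states, $\operatorname{avg}x$ and $\operatorname{cov}(x)$ are its mean and covariance matrix at a uniformly chosen state, and $\|x\|^2=\operatorname{avg}|x|^2$. The positive semidefinite order is written $\preceq$.

**Random Games.** A *type* $\omega$ specifies the players' action sets, which make up $A$ joint actions, and two arrays $e,u\in\mathbb R^{n\times A}$. The *externality* $e_i(a)\in[-1,1]$ does not depend on player $i$'s own action. The *incentive* $u_i(a)$ is unrestricted. We encode types as points of $\mathbb R^{d_0}$. The states receive independent types $\omega_s$ from a compactly supported law $\nu$. With $e,u$ taken from $\omega_s$, set

$$R_i(s,a)=e_i(a)+\lambda u_i(a),\qquad T(s,a,s')=\frac1S+\lambda G(s,a,s'),\qquad \lambda=\frac1{\sqrt S\log S}.$$

Each row $G(s,a,\cdot)$ is drawn independently, by taking $S$ independent Gaussians of mean zero and variance $1/S$ and subtracting their average.

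Call the game *valid* if all entries of $G$ are at most $(\log S)^{2/3}/\sqrt S$ in absolute value. Every transition probability is then $(1\pm o(1))/S$. Validity has probability tending to one, and the theorems are conditional on it. Constants may depend on $n,A,\gamma,\nu$, but never on $S$.

For a value table $V$, let $GV(s)$ be the $n\times A$ array with entries $\sum_{s'}G(s,a,s')V_i(s')$. The Q values computed from $V$ are

$$Q_i(s,a)=e_i(a)+\gamma\operatorname{avg}V_i+\lambda\,\big(u+\gamma\,GV(s)\big)_i(a).\tag{1}$$

Only the last term affects player $i$'s choice. This explains the scale of the incentives. If they were much larger than $\lambda$, the future would be negligible in nearly every decision.

**Backups.** A *backup* of a real function $v$ on the states returns $\sum_{s'}T(s,a,s')v(s')$ exactly, for all $(s,a)$. Equivalently, it returns $Gv$. One sweep of value iteration uses $n$ backups.

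A *learner* knows everything except $G$. It chooses backups adaptively, may randomize and compute without limit, and outputs a policy. Learners thus include the expected-update forms of Nash-Q and of independent Q-learning, with any step sizes, momentum or equilibrium selection. With $S$ backups a learner can read off $T$ and output an exact equilibrium, which exists by Fink (1964).

**Nash Gap.** We measure a policy by the players' total gain from deviating, starting at a uniform state, in units of the incentives:

$$\operatorname{gap}(\pi)=\frac{1-\gamma}{\lambda}\sum_i\max_{\pi_i'}\ \operatorname{avg}\big(V_i^{\pi_i',\pi_{-i}}-V_i^\pi\big).$$

Its counterpart at a single state, for a profile $\sigma$ and an array $h$, is

$$\operatorname{reg}(\omega,\sigma,h)=\sum_i\Big[\max_{a_i}\,(u+\gamma h)_i(a_i,\sigma_{-i})-(u+\gamma h)_i(\sigma)\Big].$$

This function is continuous, nonnegative and Lipschitz in $h$. It vanishes exactly when $\sigma$ is a Nash equilibrium of the matrix game $u+\gamma h$.

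## 3. Thresholds for General-Sum Games

We first describe what a learner can arrange at a typical state. Write $\mathcal N(\Delta)$ for the law of an $n\times A$ array whose columns are independent centered Gaussians with covariance $\Delta$. Consider a random triple $(\omega,\sigma,H)$, where $\omega$ has law $\nu$, $\sigma$ is a profile for $\omega$, and $H$ is an $n\times A$ array. Put $V=e(\sigma)\in\mathbb R^n$.

**Definition 1** *The law of $(\omega,\sigma,H)$ is* reachable *if, for every $\eta>0$, it can be realized together with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_m$, adapted arrays $0=H_0,\dots,H_m=H$, and matrices $\operatorname{Cov}V=\Delta_0\succeq\dots\succeq\Delta_m=0$, such that $m\ge1$, $\omega$ is $\mathcal F_0$-measurable, and for each $l<m$:*

1. *$H_{l+1}-H_l$ is independent of $\mathcal F_l$ and has law $\mathcal N(\Delta_l-\Delta_{l+1})$.*
2. *$\mathbb E\operatorname{Cov}(V\mid\mathcal F_l)\preceq\Delta_{l+1}+\eta I$.*

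The array $H$ stands for the backed-up values, which are revealed gradually. The second property says that the values must always be at least as predictable as their own backup. Define

$$\epsilon_*=\inf\{\mathbb E\operatorname{reg}(\omega,\sigma,H):\text{ the law of }(\omega,\sigma,H)\text{ is reachable}\}.$$

**Theorem 1** *For every $\nu$ and $\gamma$:*

*(a) If $\epsilon>\epsilon_*$, some learner using a number of backups independent of $S$ attains $\operatorname{gap}\le\epsilon$ with probability tending to one.*

*(b) If $\epsilon<\epsilon_*$, there is $c>0$ such that, for large $S$, every learner using at most $cS$ backups attains $\operatorname{gap}\le\epsilon$ with probability at most $\exp(-cS)$.*

*(c) Under Assumption 1 below, $\epsilon_*>0$.*

**Assumption 1** *There are at least two players, each with a fixed set of at least two actions. The entries $e_i(a_{-i})$ are uniform on $[-1,1]$, the entries $u_i(a)$ are uniform on $[-b,b]$ for some $b>0$, and all are independent.*

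Part (c) holds however small $\gamma$ is, because exact best responses jump. Smoothing them, for instance by Boltzmann exploration, produces an easy class of games, which we now identify.

**Smoothed Responses.** A *response rule* $f(\omega,h)$ assigns a profile to each type and array. We require $f$ to be continuous, with a bounded continuous derivative in $h$. Boltzmann choice in a turn-based game is an example. The distance of a policy from equilibrium under the rule is

$$\operatorname{err}(\pi)=\|\pi-f(\omega,GV^\pi)\|.$$

*Nash value iteration* sets $\pi_k(s)=f(\omega_s,GV_k(s))$, and takes $V_{k+1}(s)$ to be the expectation under $\pi_k(s)$ of the Q values computed from $V_k$.

Let $\phi(\omega,h)=e(f(\omega,h))$, and let $J_a$ be the $n\times n$ Jacobian of $\phi$ with respect to column $a$ of $h$. Given $C\succeq0$, draw $\omega\sim\nu$ and $H\sim\mathcal N(C)$ independently. Call $C$ *consistent* if $\operatorname{Cov}\phi(\omega,H)=C$. Such a $C$ exists by Brouwer's theorem. Its *magnification* is

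$$\rho(C)=\limsup_{k\to\infty}\big(\operatorname{tr}D^k(C)\big)^{1/k},\qquad\text{where}\quad D(\Delta)=\sum_a\mathbb E\big[J_a(\omega,H)\,\Delta\,J_a(\omega,H)^\top\big].$$

The map $D$ describes how one sweep transforms the covariance of a small random error.

**Theorem 2** *For every $\nu$, $\gamma$ and response rule:*

*(a) Suppose that some consistent $C$ has $\rho(C)\le1$. Start Nash value iteration from independent centered Gaussian values of covariance $C$. For every $\epsilon>0$ there is a $k$, independent of $S$, such that $\operatorname{err}(\pi_k)\le\epsilon$ with probability tending to one. If $\rho(C)<1$, then $k=O(\log(1/\epsilon))$.*

*(b) Otherwise there are $\epsilon,c>0$ such that, for large $S$, every learner using at most $cS$ backups attains $\operatorname{err}\le\epsilon$ with probability at most $\exp(-cS)$.*

## 4. Proofs

We compute probabilities without conditioning on validity. For large $S$ the conditioning at most doubles any probability. We use three standard facts.

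- An $N\times M$ standard Gaussian matrix has operator norm above $\sqrt N+\sqrt M+x$ with probability at most $\exp(-x^2/2)$ (Davidson & Szarek, 2001).
- For a standard Gaussian vector $\xi$ and a Lipschitz function $F$, $\operatorname{Var}F(\xi)\le\mathbb E|\nabla F(\xi)|^2$, with equality only for affine $F$. This is the Gaussian Poincaré inequality (Chen, 1982).
- A linear map preserving a cone of positive semidefinite matrices has an eigenvector in that cone whose eigenvalue is the spectral radius (Berman & Plemmons, 1994).

### 4.1 Two Reductions

Let $e^\pi(s)=e(\pi(s))$, with $e$ taken from $\omega_s$. We first show that $e^\pi$ can replace $V^\pi$.

**Lemma 1** *In valid games with operator norm $\|G\|\le3\sqrt A$, uniformly in $\pi$,*

$$\|GV^\pi-Ge^\pi\|=O(\lambda),\qquad \operatorname{gap}(\pi)=\operatorname{avg}\operatorname{reg}(\omega,\pi,Ge^\pi)+o(1).$$

**Proof.** The function $V^\pi$ is bounded. By (1) and the Bellman equation, it differs from $e^\pi$ by a constant plus a function of norm $O(\lambda)$. Since $G$ annihilates constants, the first claim follows.

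Let $\alpha_i(s,a_i)$ be player $i$'s gain from deviating once to $a_i$ at $s$. By (1),

$$\sum_i\max_{a_i}\alpha_i(s,a_i)=\lambda\operatorname{reg}(\omega_s,\pi(s),GV^\pi(s)).$$

Telescoping shows that the gain from switching to $\pi_i'$ is $(1-\gamma)^{-1}\sum_s\mu(s)\,\alpha_i(s,\pi_i'(s))$, where $\mu$ is the normalized discounted state distribution after the switch. Validity gives $\mu(s)=(1\pm o(1))/S$ for every $\pi_i'$. Each $\max_{a_i}\alpha_i(s,a_i)$ is nonnegative, and a greedy $\pi_i'$ attains all these maxima. Hence $\operatorname{gap}(\pi)=(1\pm o(1))\operatorname{avg}\operatorname{reg}(\omega,\pi,GV^\pi)$. This average is bounded, so the first claim finishes the proof. ∎

Next we put learners in a normal form. By Gram–Schmidt, we may assume that the functions $v_1,\dots,v_t$ that are backed up have mean zero and are orthonormal for $\|\cdot\|$. A redundant request is replaced by any new direction. With $n$ extra backups, we may also assume that the components of $e^\pi-\operatorname{avg}e^\pi$ lie in their span, where $\pi$ is the output.

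Write $g_j=Gv_j$. The function $v_{k+1}$ is determined by the types, the learner's coins and $g_1,\dots,g_k$. Given these, $G$ is still a fresh Gaussian map on the mean-zero functions orthogonal to $v_1,\dots,v_k$. By induction, *the numbers $g_j(s,a)$ are independent standard Gaussians, independent of the types and coins.*

For $k<t$, let $\mathcal W_k$ be the span of the $d_0$ coordinate functions of $s\mapsto\omega_s$, of $v_1,\dots,v_{k+1}$, and of the functions $g_j(\cdot,a)$ with $j\le k$. For a coefficient array $z$, let $q_{k,z}(s)=\sum_{j>k}\sum_a z_{ja}\,g_j(s,a)$. Call a run of the learner *$r$-regular* if $\|G\|\le3\sqrt A$ and

$$\big|\operatorname{avg}\exp(\mathrm i\,\theta\cdot\omega)-\mathbb E_\nu\exp(\mathrm i\,\theta\cdot\omega)\big|\le1/r,\tag{2}$$

$$\Big|\operatorname{avg}\Big[\exp(\mathrm i p)\big(\exp(\mathrm i q_{k,z})-\exp(-|z|^2/2)\big)\Big]\Big|\le1/r,\tag{3}$$

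for all $k<t$, all $p\in\mathcal W_k$ with $\|p\|\le r$, and all $|\theta|,|z|\le r$. The uniformity matters, because we will choose $p$ and $z$ after seeing the whole run.

**Lemma 2** *For each $r\ge1$ there is $c_r>0$ such that, for large $S$ and $t\le c_rS$, the run is $r$-regular with probability at least $1-\exp(-c_rS)$.*

**Proof.** Take $tA\le S$. Except with probability $2\exp(-S/2)$, we have $\|G\|\le3\sqrt A$ and the $S\times tA$ matrix of answers has norm at most $3\sqrt S$. In that case the average in (3) is 2-Lipschitz in $p$ and 4-Lipschitz in $z$.

Fix $k$ and condition on the types, the coins and $g_1,\dots,g_k$. This fixes $\mathcal W_k$. Choose nets of mesh $1/(12r)$ for $p$ and $z$. They contain at most $(1+24r^2)^{d_0+t(A+1)}$ pairs.

For each pair, the $S$ terms in (3) are independent, have mean zero, and have modulus at most 2. By Hoeffding's inequality, their average exceeds $1/(2r)$ in modulus with probability at most $4\exp(-S/(64r^2))$. A union bound over the nets and over $k$ gives (3) when $c_r$ is small. The same argument with a net for $\theta$ gives (2). ∎

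### 4.2 Every Outcome Is Reachable

**Lemma 3** *Take a sequence of runs, the $r$th of which is $r$-regular. Along a subsequence, the law of $(\omega_s,\pi(s),Ge^\pi(s))$ at a uniform state converges weakly to a reachable law.*

**Proof.** Write $V=e^\pi$. The laws have bounded second moments, so a subsequence converges. By (2), $\omega$ has law $\nu$ in the limit. Fix $\eta>0$.

Let $P_k$ project each component onto the span of $v_1,\dots,v_k$, and let $C_k=\operatorname{cov}(P_kV)$. These matrices increase from $0$ to $\operatorname{cov}(V)$, whose trace is at most $n$. Put $k_0=0$. While $k_l<t$, let $k_{l+1}$ be the largest $k\le t$ with $\operatorname{tr}C_k\le\operatorname{tr}C_{k_l+1}+\eta$. Then $k_{l+1}>k_l$ and

$$C_{k_{l+1}}\preceq C_{k_l+1}+\eta I.\tag{4}$$

The trace of $C_{k_l+1}$ grows by more than $\eta$ at every step except the last. So $k_m=t$ for some $m\le n/\eta+1$. Define

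$$Y_l=P_{k_l+1}V\quad(l<m),\qquad H_l=GP_{k_l}V\quad(l\le m).$$

These functions have bounded norms, and $H_m=GV$. Pass to a further subsequence on which $m$ is constant, the matrices $C_{k_l}$ and $C_{k_l+1}$ converge, and the joint law of all the variables converges. In the limit, let $\mathcal F_l$ be generated by $\omega$, $Y_0,\dots,Y_l$ and $H_0,\dots,H_l$ for $l<m$, and let $\mathcal F_m$ contain everything. Put $\Delta_l=\operatorname{Cov}V-\lim C_{k_l}$. Since $V$ is bounded, $\Delta_m=0$.

*Property 1.* Before the limit, a fixed linear combination of the generators of $\mathcal F_l$ is a function $p\in\mathcal W_{k_l}$ of bounded norm. A fixed linear combination $\sum_a\theta_a\cdot(H_{l+1}-H_l)(a)$ equals $q_{k_l,z}$ for some $z$ with

$$|z|^2=\sum_a\theta_a^\top\big(C_{k_{l+1}}-C_{k_l}\big)\theta_a .$$

By (3), the limiting joint characteristic function factors, and its second factor is that of $\mathcal N(\Delta_l-\Delta_{l+1})$.

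*Property 2.* Fix $x\in\mathbb R^n$, and let $w=x\cdot(V-\operatorname{avg}V)$ and $y=x\cdot Y_l$. As $y$ is a projection of $w$,

$$\operatorname{avg}(wy)=\operatorname{avg}(y^2)=x^\top C_{k_l+1}x.$$

Call the limit of this quantity $\kappa$. Since $w$ is bounded and $y$ has bounded second moment, the limit law has $\mathbb E[wy]=\kappa$ and $\mathbb E[y^2]\le\kappa$. Because $y$ is $\mathcal F_l$-measurable,

$$\mathbb E\big[\mathbb E[w\mid\mathcal F_l]^2\big]\ge2\,\mathbb E[wy]-\mathbb E[y^2]\ge\kappa .$$

Hence $\mathbb E\operatorname{Cov}(V\mid\mathcal F_l)\preceq\operatorname{Cov}V-\lim C_{k_l+1}$. By (4), this is at most $\Delta_{l+1}+\eta I$. ∎

### 4.3 A Constant Number of Backups Suffices

**Lemma 4** *For every reachable law and $\delta>0$, some learner using a number of backups independent of $S$ attains $\operatorname{gap}\le\mathbb E\operatorname{reg}(\omega,\sigma,H)+\delta$ with probability tending to one.*

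**Proof.** Take the objects of Definition 1 for a small $\eta$. Put $M_l=\mathbb E[V\mid\mathcal F_l]-\mathbb EV$ and $U_l=\mathbb E\operatorname{Cov}(V\mid\mathcal F_l)$. At each state the learner will generate a copy of the sequence

$$\omega,\ M_0,\ H_1,\ M_1,\ \dots,\ M_{m-1},\ H_m,\ \sigma,\tag{5}$$

starting from that state's type, and will output $\sigma$ there. It draws each $M_l$, and finally $\sigma$, from its conditional law given the earlier entries, using fresh coins. Each increment of $H$ must be Gaussian and independent of the earlier entries. These increments will come from backups.

Give each state an independent centered Gaussian vector $\zeta$ of covariance $\eta I$. Put $X_0=M_0+\zeta$, and $X_l=M_l-M_{l-1}$ for $0<l<m$. Under the intended law these vectors are centered and mutually uncorrelated, with

$$\operatorname{Cov}X_0=\Delta_0+\eta I-U_0,\qquad \operatorname{Cov}X_l=U_{l-1}-U_l.$$

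Suppose for now that, after drawing $M_l$, the state receives an array $Z_l\sim\mathcal N(\operatorname{Cov}X_l)$ independent of everything so far. It keeps a reserve, starting from $B_0=0$. Inductively, $B_l+Z_l$ has law $\mathcal N(\Delta_l+\eta I-U_l)$ and is independent of $\zeta$ and of the entries of (5) drawn so far. The state splits it into independent parts,

$$B_l+Z_l=(H_{l+1}-H_l)+B_{l+1},$$

with laws $\mathcal N(\Delta_l-\Delta_{l+1})$ and $\mathcal N(\Delta_{l+1}+\eta I-U_l)$. The second covariance is positive semidefinite by Property 2. The split is made by drawing the two parts from their conditional law given the sum. This maintains the induction and gives (5) its intended law. At the end, $H=\sum_lZ_l-B_m$ and $\mathbb E|B_m|^2\le nA\eta$.

To supply $Z_l$, write $X_l=L_lw_l$, where $L_l$ is a fixed matrix and $w_l$ is a linear function of $X_l$ with identity covariance. Regard the components of $w_l$ as functions of the state. The learner orthonormalizes them against the constants and its earlier requests, obtaining $\tilde w_l$. It backs these up and sets $Z_l=L_lG\tilde w_l$. This takes at most $nm$ backups in all.

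By Section 4.1, the arrays $Z_l(s)$ have exactly the required law. So the states carry independent copies of the process above. By the law of large numbers, the Gram matrix of the constant function and all components of all $w_l$ tends to the identity. Thus $\|\tilde w_l-w_l\|\to0$ and $\|Z_l-GX_l\|\to0$ in probability.

Finally, $V-\mathbb EV-\sum_lX_l$ has second moment $\operatorname{tr}U_{m-1}+n\eta\le2n\eta$. Therefore $\|Ge^\pi-H\|=O(\sqrt\eta)$ with probability tending to one. Apply Lemma 1 and the law of large numbers, and take $\eta$ small. ∎

### 4.4 Proof of Theorem 1

Part (a) is Lemma 4.

For (b), we claim that for some $r$, no $r$-regular run on a valid game with $S\ge r$ has $\operatorname{gap}\le\epsilon$. Otherwise Lemmas 1 and 3 would give a reachable law with $\mathbb E\operatorname{reg}\le\epsilon<\epsilon_*$, since $\operatorname{reg}$ is continuous and nonnegative. Lemma 2 for this $r$ proves (b).

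For (c), suppose $\epsilon_*=0$. By (a) and Lemma 2, for every $r$ there is an $r$-regular run on a valid game with $S\ge r$ and $\operatorname{gap}\le1/r$. Lemmas 1 and 3 then give a reachable law in which $\sigma$ is almost surely a Nash equilibrium of $u+\gamma H$. We show that this is impossible.

First, $\Delta_0\ne0$. Otherwise $H=0$ and $V$ is constant. But with positive probability $u$ makes every player's first action strictly dominant, and on that event $V$ has a continuous distribution.

Next we show that, for a constant $c_0>0$ independent of $\eta$ and $l$,

$$\mathbb E\operatorname{tr}\operatorname{Cov}(V\mid\mathcal F_l)\ge c_0\sqrt{\operatorname{tr}\Delta_l}.\tag{6}$$

Assume $\Delta_l\neq0$. Let its largest diagonal entry be $\delta^2$, belonging to player $i$, so that $\operatorname{tr}\Delta_l/n\le\delta^2\le1$. Fix another player $j$. Let $a$ be the joint action in which everyone plays the first action, and let $a'$ differ only in that $i$ plays the second. Put $K=u+\gamma H_l$. Let $\mathcal B\in\mathcal F_l$ be the event that:

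- $|e_j(a)-e_j(a')|\ge1$;
- in $K$, every player other than $i$ has the first action dominant by a margin of $b/4$;
- against those actions, $i$'s first two actions beat all of its others by $b/4$;
- $|K_i(a)-K_i(a')|\le\gamma\delta b/10$.

The entries of $H_l$ are centered Gaussians of variance at most 1, independent of $e$ and $u$. With probability bounded below, they all lie in $[-b/2,b/2]$. Given such an $H_l$, the array $K$ has density $(2b)^{-nA}$ on the cube $[-b/2,b/2]^{nA}$. The last three conditions cut out a part of this cube with volume at least a constant times $\delta$. The first condition is independent of them and has probability $1/4$. So $\Pr(\mathcal B)\ge c_1\delta$ for a constant $c_1>0$.

Write the columns of $H-H_l$ as $\Delta_l^{1/2}\xi(\cdot)$, with independent standard Gaussian vectors $\xi(\cdot)$ that are independent of $\mathcal F_l$. Every row of $\Delta_l^{1/2}$ has length at most 1, and row $i$ is $\delta\theta$ for a unit vector $\theta$. Consider the two events that all the $\xi(\cdot)$ have length at most $b/10$ and

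$$\pm\,\theta\cdot\big(\xi(a)-\xi(a')\big)>b/10 .$$

By rotation invariance, each has a probability $c_2>0$ that does not depend on $\theta$.

On $\mathcal B$ and either event, the margins of $b/4$ stay positive in $u+\gamma H$, and the sign decides player $i$'s choice. So the unique equilibrium is $a$ in one case and $a'$ in the other. Hence $\operatorname{Var}(V_j\mid\mathcal F_l)\ge c_2/2$ on $\mathcal B$, which proves (6).

Now let $d=\min\{\operatorname{tr}\Delta_0,\,c_0^2/4\}>0$ and $\eta=d/n$. If $\operatorname{tr}\Delta_l\ge d$, then Property 2 and (6) give

$$\operatorname{tr}\Delta_{l+1}\ge c_0\sqrt d-d\ge d.$$

By induction $\operatorname{tr}\Delta_m\ge d$, contradicting $\Delta_m=0$. ∎

### 4.5 Proof of Theorem 2

Fix a consistent $C$. For $0\preceq\Delta\preceq C$, take $\omega\sim\nu$, $H^\circ\sim\mathcal N(C-\Delta)$ and $Z,Z'\sim\mathcal N(\Delta)$, all independent. Define

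$$U(\Delta)=\mathbb E\operatorname{Cov}\big(\phi(\omega,H^\circ+Z)\mid\omega,H^\circ\big).$$

The map $U$ is continuous. It is increasing and bounded by $C$, because conditioning on more reduces expected covariance. The Poincaré inequality, applied to each $x\cdot\phi$ as a function of $Z$, gives $U(\Delta)\preceq D(\Delta)$.

**Part (a).** Define $\Delta_0=C$ and $\Delta_{k+1}=U(\Delta_k)$. We claim that, in probability, $\operatorname{cov}(V_k)$ and $\operatorname{cov}(V_{k+1})$ tend to $C$ and their cross-covariance tends to $C-\Delta_k$.

By (1), $V_{k+1}$ equals $e^{\pi_k}=\phi(\omega,GV_k)$ up to a constant and a function of norm $O(\lambda)$. Given $V_0$, the vectors $\phi(\omega_s,GV_0(s))$ are independent, identically distributed and bounded. With consistency, this gives the claim for $k=0$.

Assume it for $k$, and view the iteration as a learner that backs up $V_0,\dots,V_{k+1}$. By Lemma 2, its run is $r$-regular with probability tending to one for every $r$. Apply (2) and (3) with $p\in\mathcal W_0$. They show that the law of $(\omega,GV_k,GV_{k+1})$ at a uniform state tends to that of $(\omega,H^\circ+Z,H^\circ+Z')$. So $\operatorname{cov}(V_{k+2})\to C$, and the next cross-covariance tends to $\operatorname{Cov}\mathbb E[\phi\mid\omega,H^\circ]=C-U(\Delta_k)$. This proves the claim.

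It follows that $\operatorname{cov}(V_{k+1}-V_k)\to2\Delta_k$. Since $f$ is Lipschitz in $h$, Lemma 1 gives

$$\operatorname{err}(\pi_k)\le O\big(\sqrt{\operatorname{tr}\Delta_k}\big)+o(1).$$

We have $\Delta_k\preceq D^k(C)$, which settles the case $\rho(C)<1$.

In general $\Delta_k$ decreases to some $\Delta$ with $U(\Delta)=\Delta$. Suppose $\Delta\ne0$. For $x$ in its kernel, $x\cdot\phi$ is almost surely constant in $Z$, so $x^\top D(\Delta)x=0$. For $x\neq0$ in its range, $x\cdot\phi$ is with positive probability a nonconstant bounded function of $Z$, and so is not affine. The Poincaré inequality is then strict, giving $x^\top D(\Delta)x>x^\top\Delta x$.

Thus $D(\Delta)\succeq(1+c)\Delta$ for some $c>0$. Then $D^k(C)\succeq(1+c)^k\Delta$, contradicting $\rho(C)\le1$. So $\Delta_k\to0$.

**Part (b).** By Lemma 2, it suffices to find an $r$ such that no $r$-regular run on a valid game with $S\ge r$ has $\operatorname{err}\le1/r$. If there is none, Lemmas 1 and 3 give a reachable law with $\sigma=f(\omega,H)$ almost surely. Its covariance $C=\operatorname{Cov}V$ is consistent, so $\rho=\rho(C)>1$. With $\Delta_l$ now taken from Definition 1, Property 2 reads

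$$U(\Delta_l)\preceq\Delta_{l+1}+\eta I.\tag{7}$$

Let $E$ be the range of $C$. The law $\mathcal N(C)$ has full support on arrays with columns in $E$, and $\phi-\mathbb E\phi\in E$ almost surely. So $J_a$ maps $E$ into $E$ almost surely, and $D$ preserves the symmetric matrices supported on $E$. As $C$ is positive definite on $E$, the spectral radius of $D$ on that space is $\rho$. The eigenvector fact, applied to the adjoint, gives a nonzero $W\succeq0$ supported on $E$ with

$$\operatorname{tr}\big(WD(\Delta)\big)=\rho\operatorname{tr}(W\Delta)\quad\text{for all }\Delta\text{ supported on }E.\tag{8}$$

Let $\Pi$ project onto the range of $W$, and let $\psi=W^{1/2}\phi$. Taking $\Delta=yy^\top$ in (8), with $y\in E\cap\ker W$, shows that $W^{1/2}J_ay=0$ almost surely. By continuity, for almost every $\omega$ we have $\psi(\omega,h)=\psi(\omega,\Pi h)$ whenever the columns of $h$ lie in $E$. Therefore

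$$\operatorname{tr}\big(WU(\Delta)\big)=\tfrac12\,\mathbb E\big|\psi(\omega,\Pi H^\circ+\Pi Z)-\psi(\omega,\Pi H^\circ+\Pi Z')\big|^2 .$$

Let $\operatorname{tr}(W\Delta)\to0$. The covariance $\Pi\Delta\Pi$ is $O(\operatorname{tr}(W\Delta))$, and the law of $\Pi H^\circ$ tends to $\mathcal N(\Pi C\Pi)$. Expand $\psi$ to first order at $\Pi H^\circ$. Its derivative is bounded and continuous, so dominated convergence and (8) give

$$\operatorname{tr}\big(WU(\Delta)\big)=\operatorname{tr}\big(WD(\Delta)\big)+o\big(\operatorname{tr}(W\Delta)\big)=(\rho+o(1))\operatorname{tr}(W\Delta).$$

Hence there are $\rho'>1$ and $0<d\le\operatorname{tr}(WC)$ such that $\operatorname{tr}(WU(\Delta))\ge\rho'd$ whenever $\operatorname{tr}(W\Delta)=d$. By scaling $\Delta$ down and using that $U$ is increasing, the same bound holds whenever $\operatorname{tr}(W\Delta)\ge d$.

Choose $\eta$ with $\eta\operatorname{tr}W\le(\rho'-1)d$. Then (7) gives $\operatorname{tr}(W\Delta_l)\ge d$ for all $l$, contradicting $\Delta_m=0$. ∎

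## 5. Discussion

We now consider what the theorems cover, what they say about contraction, and how the proofs relate to earlier methods.

### 5.1 Scope of the Theorems

The difficulty in Theorem 1 is specific to general-sum rewards. With the same transitions and bounded zero-sum or identical rewards, value iteration attains any fixed gap in $O(\log S)$ sweeps. Nor does the difficulty come from solving matrix games or selecting among their equilibria. The proof of (6) uses only states that are solvable by iterated dominance.

The lower bounds also cover some sampling algorithms. Suppose a learner freezes a value table with at most $L$ distinct entries, and then observes its value at any number of sampled successors, without seeing the successors themselves. Backups of the indicators of the $L$ level sets determine the law of these observations. Such a learner therefore needs $\Omega(S/L)$ phases.

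The results have limits. The proofs rely on the rotation invariance of Gaussian rows, and do not cover sparse transitions. Accuracy is held fixed, in units of $\lambda$, as $S$ grows, so Theorem 2(a) does not assert exact convergence in one finite game. A learner that records successor states, or pushes state distributions forward through $T$, is outside the model. Whether forward steps move the thresholds is open.

### 5.2 Contraction in Other Norms

Consider two players, one of whom is chosen at random at each state to pick $a=\pm1$. Let $u=0$. Player $j$ receives $b_j$, and the player who does not move also receives $wa$. Here $b_1,b_2,w$ are independent and uniform on $\{\pm1/2\}$. The mover uses Boltzmann choice at temperature $\lambda\tau$.

Put $\beta=\gamma/(\sqrt2\,\tau)$ and let $\xi$ be a standard Gaussian. A consistent $C$ is diagonal, and each diagonal entry is the image of the other under

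$$F(x)=\tfrac14+\tfrac18\,\mathbb E\tanh^2(\beta\sqrt x\,\xi).$$

Since $F$ is increasing and $F(x)/x$ is strictly decreasing, $C=xI$ for the unique solution of $F(x)=x$. Differentiating the rule gives

$$\rho=\frac{\beta^2}{8}\,\mathbb E\operatorname{sech}^4(\beta\sqrt x\,\xi).$$

This is below 1 when $\tau\ge\gamma/4$ and tends to infinity as $\tau\to0$, so both cases of Theorem 2 occur. In both, the backup's Lipschitz constant in the max norm is of order at least $\sqrt S$. To see this, perturb the mover's values at $V=0$ along the signs of $G(s,+1,\cdot)-G(s,-1,\cdot)$. So failure to contract in the max norm does not distinguish the two cases, while mean-square magnification separates them exactly.

For exact Nash backups under Assumption 1, no reasonable norm helps. Fix a rule for selecting equilibria. If its backup contracted by a fixed factor, in a norm within a factor $\exp(o(S))$ of the max norm, then $o(S)$ sweeps would drive the gap to zero. Theorem 1 excludes this with high probability. Below $\epsilon_*$, recovering the model and solving it statically uses the optimal number of backups, up to a constant factor.

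### 5.3 Related Methods

The criterion $\rho=1$ is an analogue of the onset of chaos in random neural networks (Sompolinsky, Crisanti & Sommers, 1988). Galla and Farmer (2013) found a related transition for one learning rule in random matrix games. The Gaussian conditioning of Section 4.1 and the overlap recursion in Theorem 2(a) follow the method of Bolthausen (2014).

Lemma 4 is inspired by the incremental algorithms for spin glasses of Montanari (2019) and El Alaoui, Montanari and Sellke (2021), whose performance is also described by a martingale problem. Well-known converses in that literature restrict the algorithm, to a fixed number of coordinatewise iterations (Celentano, Montanari & Wu, 2020) or to a stable dependence on its input (Huang & Sellke, 2022). Lemma 3 permits arbitrary processing of any sublinear number of products, and relies instead on their all being taken from one side of $G$. Linear lower bounds on matrix-vector products were known for ill-conditioned linear regression (Braverman, Hazan, Simchowitz & Woodworth, 2020).

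## 6. Conclusion

We have determined the limits of backups in a family of random general-sum stochastic games. Away from one threshold, a given Nash gap costs either a constant number of backups or as many, up to a constant factor, as the whole model. With smoothed responses, the easy games are exactly those in which the backup does not magnify errors in mean square at some consistent covariance, and plain Nash value iteration solves them to any fixed accuracy. In the other games, the magnification that Bowling observed in a three-state example defeats every algorithm that uses sublinearly many backups.
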